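# Optimal Rates for One-Draw Private M-Estimation via Non-Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian differential privacy (GDP), the exponential mechanism for a merely convex loss is run with a regularizer. Chen, Cho and Awan recently showed that a ridge penalty trades bias against noise, giving a mechanism error of order $(\epsilon n)^{-2/3}$. We determine how far any other regularizer can improve this rate. We construct a non-convex regularizer, constant on most of the parameter space, for which one draw is $\epsilon$-GDP and has a centered Gaussian limit at any rate $r_n=o((\epsilon n)^{3/4})$, with no bias correction. We then prove that no other rate is attainable, even in scalar least squares, by any base measure, temperature and post-processing. The same argument shows that the exponent $2/3$ is optimal among convex regularizers, and that $4/5$ is optimal when the true Hessian is supplied for free. For scalar least squares, we also find the minimax error at every confidence level above 90%, up to universal constants. The optimal exponent is $3/4$ in distribution but remains $2/3$ in expectation.

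## 1 Introduction

The exponential mechanism (ExpMech; McSherry and Talwar, 2007) estimates a parameter privately by drawing once from a distribution that favors small empirical loss. Gopi, Lee and Liu (2022) proved that this draw satisfies Gaussian differential privacy (GDP; Dong, Roth and Su, 2022) when the objective is strongly convex. Many standard losses, including those of linear and logistic regression, have no curvature on some datasets. A ridge penalty is then added to supply it.

Chen, Cho and Awan (2026) derived the limit theory of this estimator. With $n$ records and privacy budget $\epsilon$, its distance from the empirical minimizer has order $(\epsilon n)^{-1}$ for strongly convex losses. For convex losses, balancing the ridge bias against the sampling noise gives only $(\epsilon n)^{-2/3}$. If the Hessian is known and $\epsilon$ is fixed, their bias correction reaches every exponent below $4/5$. They describe the trade-off between privacy and regularization as intrinsic.

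These results concern one penalty and one sufficient condition for privacy. The ExpMech allows an arbitrary base measure, and its output can be post-processed in any way. This paper finds the best rate that all these choices together can deliver. The optimal exponent is $3/4$, and reaching it requires a non-convex regularizer.

### 1.1 Our Contributions

**A Regularizer without Asymptotic Bias.** We replace the ridge penalty by small flat terraces, keeping its original values only on thin seams between them. The resulting ExpMech is GDP for every convex loss with Lipschitz differences (Theorem 1). On regular data, it satisfies a centered central limit theorem (CLT) at any rate $o((\epsilon n)^{3/4})$ (Theorem 3). The draw recovers the non-private limiting distribution as soon as $\epsilon n^{1/3}\to\infty$. The corresponding condition for the uncorrected ridge mechanism is $\epsilon n^{1/4}\to\infty$.

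**Matching Lower Bounds.** Theorem 5 shows that none of the following three rates can be improved. It assumes only that the draw is private, so sharper privacy accounting cannot help either.

| The procedure may use | Optimal rate | Attained in |
|---|---|---|
| a convex regularizer | $(\epsilon n)^{2/3}$ | Chen et al. (2026) |
| any base measure | exactly the rates $o((\epsilon n)^{3/4})$ | Theorem 3 |
| any base measure and the true Hessian | exponent $4/5$ | Chen et al. (2026), for fixed $\epsilon$ |

**The Error at Every Confidence Level.** In scalar least squares, the smallest error that one draw can guarantee with probability $1-\alpha$, for $\alpha\le1/10$, has order
$$
\min\left\{\frac{1}{(\epsilon n)^{3/4}}\sqrt{\frac{\log(1/\alpha)}{\alpha}},\ \ \frac{\log^{1/3}(1/\alpha)}{(\epsilon n)^{2/3}},\ \ 1\right\}. \tag{1}
$$
The optimal mean absolute error has order $(\epsilon n)^{-2/3}$ (Theorem 7).

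### 1.2 Related Literature

**Accuracy of the Exponential Mechanism.** Under the usual pure-privacy calibration, one draw has error comparable to the sampling error (Wang, Fienberg and Smola, 2015; Foulds et al., 2016; Awan et al., 2019). The closest work to ours is Chen et al. (2026), whose framework and confidence regions we adopt. We are not aware of an earlier base measure that improves their exponent $2/3$, or of a lower bound for this problem that covers all base measures.

**Privacy of Gibbs Distributions.** Minami et al. (2016) and Gopi et al. (2022) obtain privacy from strong log-concavity. Zhou and Liu (2026) obtain Rényi privacy from sub-Gaussian tails of the log-likelihood ratio. Our proof follows the same route from concentration to privacy. Ganesh, Thakurta and Upadhyay (2022) flatten a strongly convex loss near its minimum and treat the change as a bounded perturbation. Our perturbation of the log-density diverges with $n$, so concentration needs a different proof. Piecewise-constant densities also appear in the staircase mechanism (Geng and Viswanath, 2012), where they shape additive noise. Shifting a grid to avoid its boundaries is a classical device (Hochbaum and Maass, 1985).

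**Other Private Estimators.** The benchmark cost of privacy is $(\epsilon n)^{-1}$ (Cai, Wang and Zhang, 2021). Methods that access the data repeatedly can exploit local curvature, through localization (Asi, Levy and Duchi, 2021) or noisy optimization (Avella-Medina, Bradshaw and Loh, 2023). Our lower bounds concern a single draw and do not apply to those methods.

### 1.3 Organization

Section 2 defines the class of procedures. Section 3 gives the construction, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 M-Estimation

For a dataset $D=(s_1,\dots,s_n)$, let $F_n(\theta)=n^{-1}\sum_i f(\theta;s_i)$, and let $\hat\theta_n$ minimize $F_n$ over $\Theta\subseteq\mathbb R^d$. The dimension is fixed in all asymptotic statements. We use three conditions.

- **(A1) Convexity and Sensitivity.** The set $\Theta$ is convex with nonempty interior. Each $f(\cdot;s)$ is convex, and each difference $f(\cdot;s)-f(\cdot;s')$ is $L$-Lipschitz.
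- **(A2) Local Regularity.** We have $\hat\theta_n\to\theta_0\in\operatorname{int}\Theta$. The $F_n$ are twice continuously differentiable on a common neighborhood of $\theta_0$, and $\nabla^2F_n(\theta_n)\to H\succ0$ whenever $\theta_n\to\theta_0$. For random data, this holds almost surely.
- **(A3) Sampling Limit.** We have $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N_d(0,\Sigma_1)$.

Conditions (A2) and (A3) follow from the population assumptions of Chen et al. (2026). Privacy uses (A1) alone.

### 2.2 Differential Privacy

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A mechanism $D\mapsto P_D$ is *$\epsilon$-GDP* if
$$
\mathbb E_{P_{D'}}\phi\le\Phi\big(\Phi^{-1}(\mathbb E_{P_D}\phi)+\epsilon\big)
$$
for every test $0\le\phi\le1$ and all $D,D'$ that differ in one record. Throughout, we write $\eta=L/(\epsilon n)$.

### 2.3 One-Draw Procedures

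**Definition (One-Draw Procedure).** A one-draw procedure uses a public random seed $\omega$, independent of the data, to choose $k\ge0$ and a measure $\nu$ on $\Theta$. It draws
$$
\theta_n^{DP}\sim P_D(d\theta)\propto e^{-kF_n(\theta)}\nu(d\theta)
$$
and reports a measurable function $T_n=T(\theta_n^{DP},\omega)$. The procedure is $\epsilon$-GDP if the draw is well defined and $\epsilon$-GDP for every value of $\omega$.

A regularizer $R$ corresponds to $\nu(d\theta)=e^{-kR(\theta)}d\theta$, and convex regularizers give log-concave $\nu$. Privacy is required of the draw itself. Otherwise one could take $k$ very large and add noise afterwards, which is output perturbation.

The *ridge mechanism* takes $R(\theta)=\lambda\|\theta\|^2/2$. Under (A1), it is $\epsilon$-GDP when $\lambda=k\eta^2$ (Gopi et al., 2022). Its noise has order $k^{-1/2}=\eta/\sqrt\lambda$ and its bias has order $\lambda$. The two balance at $\eta^{2/3}$.

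## 3 Asymptotics under Terraced Regularization

### 3.1 Construction and Privacy

Fix $k,\lambda>0$, a width $w>0$, a fraction $\rho\in(0,1/4]$ and a shift $u\in\mathbb R^d$. The *seams* form the set
$$
G=\{\theta\in\mathbb R^d:\ \operatorname{dist}(\theta_j-u_j,w\mathbb Z)\le\rho w\text{ for some }j\}.
$$
Its complement is a disjoint union of open cubes, which we call *terraces*. Define
$$
R(\theta)=\begin{cases}\dfrac\lambda2\|\theta\|^2,&\theta\in G,\\[2mm] \displaystyle\sup_{v\in C}\frac\lambda2\|v\|^2+\frac1k\log\frac1\rho,&\theta\text{ in the terrace }C.\end{cases}
$$
The *terraced mechanism* draws from the density proportional to $e^{-k(F_n+R)}$ on $\Theta$.

Two length scales explain the design. When the loss is flat, the ridge distribution has spread $\sigma=(k\lambda)^{-1/2}$, which equals $\eta/\lambda$ under the ridge calibration. The seams preserve concentration at this scale as long as $w\lesssim\sigma$. When the loss is curved, moving from $\hat\theta_n$ to a seam typically costs order $w^2$ in loss and saves order $\lambda w$ in penalty. The draw therefore stays on its terrace if $\lambda\ll w$. Both requirements can be met when $\lambda\ll\eta^{1/2}$, that is, when the noise $\eta/\sqrt\lambda$ is much larger than $\eta^{3/4}$.

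**Theorem 1 (GDP of the Terraced Mechanism).** *Assume (A1). Let $\sigma=(k\lambda)^{-1/2}$. Set $J=1$ if $d=1$, and $J=\log(d/\rho)$ if $d\ge2$. The terraced mechanism is $\epsilon$-GDP for every shift $u$, provided that*
$$
9k\eta\,\big(w\sqrt d+\sigma\sqrt J\big)\le1. \tag{2}
$$

The ridge calibration reads $k\eta\sigma\le1$. Terraces of width at most $\sigma/\sqrt d$ thus cost a factor $O(\sqrt J)$ in the privacy parameter. In dimension one, this factor is a constant.

### 3.2 Conditional and Joint Limits

Call a point $\theta$ *clear* if $\operatorname{dist}(\theta_j-u_j,w\mathbb Z)>2\rho w$ for all $j$. If $u$ is uniform on $[0,w)^d$, any given point is clear with probability at least $1-4d\rho$. The next lemma compares the terraced law $P_D$ with the unregularized law $P_D^0\propto e^{-kF_n}$.

**Lemma 2 (Comparison with the Unregularized Draw).** *Assume (A1), and suppose that $\hat\theta_n$ is clear. Suppose also that, for some $\mu>0$,*
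$$
F_n(\theta)-F_n(\hat\theta_n)\ge\tfrac\mu2\|\theta-\hat\theta_n\|^2\quad\text{for all }\theta\in\Theta\text{ with }\|\theta-\hat\theta_n\|\le\rho w,
$$
*and that*
$$
8\sqrt d\,\big(\|\hat\theta_n\|+w\sqrt d\big)\lambda\le\mu\rho^2w. \tag{3}
$$
*Let $\tau(\delta)=4^d\rho^{-1}e^{-k\mu\delta^2/8}$. Then $P_D(\|\theta-\hat\theta_n\|>\delta)\le\tau(\delta)$ for $0<\delta\le\rho w$, and $d_{\mathrm{TV}}(P_D,P_D^0)\le\tau(\rho w)$.*

On such datasets the regularizer has almost no effect on the law of the draw, which leaves no bias to correct.

**Theorem 3 (CLT at Every Rate below $(\epsilon n)^{3/4}$).** *Assume (A1) and (A2). Let $r_n\to\infty$ with $r_n=o((\epsilon_nn)^{3/4})$. Set $k_n=r_n^2$ and $\lambda_n=\rho_n^3w_n$, and use either of the following tunings.*

*(i) Random shift. Take $\rho_n=\max\{\eta_nk_n^{2/3},k_n^{-1/3}\}^{1/2}$, $w_n=k_n^{-1/3}/\rho_n$, and $u$ uniform on $[0,w_n)^d$.*

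*(ii) No seed. Suppose that $\epsilon_n=\epsilon$ is fixed, $r_n/\sqrt n\to\infty$, and (A3) holds with $\Sigma_1\succ0$. Take $\rho_n=\max\{k_nn^{-3/2},n/k_n\}^{1/4}$, $w_n=n^{-1/2}$, and $u=0$.*

*Then the terraced mechanism is $\epsilon_n$-GDP for all $n$ beyond a data-independent threshold, and*
$$
r_n(\theta_n^{DP}-\hat\theta_n)\xrightarrow{d}N_d(0,H^{-1}).
$$
*In case (i), this holds along every fixed dataset sequence satisfying (A2). In both cases, under (A3),*
$$
\begin{pmatrix}\sqrt n(\hat\theta_n-\theta_0)\\ r_n(\theta_n^{DP}-\hat\theta_n)\end{pmatrix}\xrightarrow{d}N_{2d}\left(0,\begin{pmatrix}\Sigma_1&0\\0&H^{-1}\end{pmatrix}\right).
$$

Neither tuning depends on $H$ or $\theta_0$. In case (ii) the regularizer is deterministic, yet the result holds for every $\theta_0$. The terraces there have the width of the sampling error, so the data themselves randomize the position of $\hat\theta_n$ within the grid.

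### 3.3 Confidence Regions

The confidence regions of Chen et al. (2026) can now be centered at the uncorrected draw.

**Corollary 4 (Confidence Region without Bias Correction).** *In the setting of Theorem 3, assume (A3) with $\Sigma_1\succ0$. Let $\hat\Sigma_{1,n}$ and $\hat\Sigma_{2,n}$ be symmetric consistent estimators of $\Sigma_1$ and $H^{-1}$, and set $\hat V_n=\hat\Sigma_{1,n}+(n/k_n)\hat\Sigma_{2,n}$. Then*
$$
\{\theta:\ n(\theta_n^{DP}-\theta)^\top\hat V_n^{-1}(\theta_n^{DP}-\theta)\le\chi^2_{d,1-\alpha}\}
$$
*contains $\theta_0$ with probability tending to $1-\alpha$.*

The region is private by composition when the covariance estimates are private. For fixed $\epsilon$, the added variance $n/k_n$ can be any sequence tending to zero more slowly than $n^{-1/2}$. The balanced ridge mechanism adds order $n^{-1/3}$.

## 4 Lower Bounds for One-Draw Procedures

Our lower bounds use *scalar least squares*:
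$$
\Theta=[-1,1],\qquad s=(x,y)\in[-2,2]^2,\qquad f(\theta;s)=\tfrac12(y-x\theta)^2.
$$
This model satisfies (A1) with $L=16$.

### 4.1 Optimal Rates of Convergence

For $|\theta_0|<1$ and $x_0\in\{1,\sqrt2\}$, let $\Pi_{\theta_0,x_0}$ be the law of $(x_0,\,x_0(\theta_0+\xi))$, where $\xi$ is uniform on $\{\pm1/4\}$. Independent samples from these laws satisfy (A2) and (A3).

To study a known Hessian, we also consider an *enlarged model*. It has one additional record for each $t\in[-1,1]$, with loss $\frac12(\theta-t)^2+\frac16|\theta-t|^3$. This loss has a Lipschitz second derivative, equal to $1$ at its minimizer.

**Theorem 5 (Limits on the Rate).** *Let $\epsilon_n$ be bounded with $\epsilon_nn\to\infty$, let $r_n>0$, and let $T_n$ be any $\epsilon_n$-GDP one-draw procedures.*

*(i) In scalar least squares, suppose that $r_n(T_n-\hat\theta_n)=O_p(1)$ under i.i.d. sampling from each $\Pi_{\theta_0,x_0}$. Then $r_n=o((\epsilon_nn)^{3/4})$.*

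*(ii) If in addition the base measures are log-concave, then $r_n=O((\epsilon_nn)^{2/3})$.*

*(iii) In the enlarged model, suppose that $r_n(T_n-\hat\theta_n)=O_p(1)$ whenever the data are $n$ copies of one record with an interior minimizer and $H=1$. Then $r_n=O((\epsilon_nn)^{4/5})$.*

Theorem 3 and part (i) together characterize the attainable rates, including the failure of the endpoint. The hypothesis is pointwise in the data distribution, and no uniformity is assumed.

In part (iii) all instances share the same $H$, so knowing it is of no use. Hence no correction based on $H$, linear or otherwise, extends the range of Chen et al. (2026) beyond the exponent $4/5$ under their smoothness assumptions.

*Proof Sketch.* Suppose that the error is $\delta$. First, distinguishing minimizers $3\delta$ apart forces $k\gtrsim\delta^{-2}$. Second, a displaced draw is at least as likely under a steeper loss whose minimizer is nearer to it. Post-processing therefore cannot undo the displacement, and the draw itself must lie within $O(\delta)$ of the minimizer, or within $O(\sqrt\delta)$ if $H$ is known. Third, privacy on datasets diluted with null records forces a displacement of order $k\eta^2$, for a fraction of minimizers of order $\min\{1,k\eta^{3/2}\}$. Comparing these three bounds gives the three exponents. $\square$

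**Corollary 6 (Privacy Threshold for Efficiency).** *Let $\epsilon_n$ be bounded with $\epsilon_nn\to\infty$. If $\epsilon_nn^{1/3}\to\infty$, then under (A1)–(A3) an $\epsilon_n$-GDP terraced mechanism satisfies $\sqrt n(\theta_n^{DP}-\theta_0)\xrightarrow{d}N_d(0,\Sigma_1)$. Otherwise, no sequence of $\epsilon_n$-GDP one-draw procedures is even $\sqrt n$-consistent under every $\Pi_{\theta_0,x_0}$.*

**Remark.** The lower bounds hold in every fixed dimension. Take $\Theta=[-1,1]^d$ and add $\frac12\sum_{j\ge2}\theta_j^2$ to each loss. The first coordinate of the draw is then a scalar ExpMech, whose base measure is log-concave if $\nu$ is. Given that coordinate, the law of the others does not depend on the data.

### 4.2 Finite-Sample Minimax Error

In scalar least squares, let $\mathcal D_n$ be the set of datasets with $n^{-1}\sum_ix_i^2\ge1$. Let $\delta_n^*(\alpha)$ be the infimum of all $\delta$ for which some $\epsilon$-GDP one-draw procedure satisfies
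$$
\sup_{D\in\mathcal D_n}\Pr(|T_n-\hat\theta_n|>\delta)\le\alpha.
$$
The probability is over the seed and the draw. Privacy is still required on all datasets.

**Theorem 7 (Minimax Quantiles and Mean Error).** *Let $\epsilon\le1$, $\epsilon n\ge2$ and $0<\alpha\le1/10$. Then $\delta_n^*(\alpha)$ is within universal constant factors of (1). Moreover, with the infimum over $\epsilon$-GDP one-draw procedures,*
$$
\inf\ \sup_{D\in\mathcal D_n}\mathbb E|T_n-\hat\theta_n|\asymp(\epsilon n)^{-2/3}.
$$

The terraced mechanism attains the first term of (1), and the ridge mechanism attains the second. Up to logarithms, the two terms cross at $\alpha=(\epsilon n)^{-1/6}$. The trade-off identified by Chen et al. (2026) is thus unavoidable in expectation and at very high confidence. A limiting distribution escapes it because the bias can be concentrated on an event of vanishing probability.

## 5 Conclusion and Discussion

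For convex losses, the optimal exponent of one GDP draw from the exponential mechanism is $3/4$. Convex regularizers stop at $2/3$, a known Hessian allows $4/5$, and none of these options reaches the benchmark exponent $1$.

These results describe the limits of the mechanism, and we do not claim a practical gain at moderate sample sizes. The improvement grows more slowly than $(\epsilon n)^{1/12}$, and we have not optimized the constants. We also assume exact sampling from a density that is not log-concave, and we have not analyzed its computational cost. The sharp dependence on $d$ remains open.

## Supplementary Material

## Appendix A. Proofs for Section 3

We use two standard facts.

1. Marginals and convolutions of log-concave measures are log-concave (Prékopa, 1973).
2. Let $\Gamma\propto e^{-V}$ be a probability measure on a convex set, with $V-\|\cdot\|^2/(2\sigma^2)$ convex. Then $\Gamma(\operatorname{dist}(\cdot,B)\le r)\ge\Phi(\Phi^{-1}(\Gamma(B))+r/\sigma)$ for Borel $B$ and $r\ge0$ (Bakry and Ledoux, 1996).

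Since $1-\Phi(z+x)\le(1-\Phi(z))e^{-x^2/2}$ for $z,x\ge0$, the second fact gives
$$
\Gamma(\operatorname{dist}(\cdot,B)>r)\le\Gamma(B^c)\,e^{-r^2/(2\sigma^2)}\qquad\text{whenever }\Gamma(B)\ge\tfrac12. \tag{4}
$$

**Lemma 8 (Concentration).** *Let $F$ be convex on $\Theta$, let $P\propto e^{-k(F+R)}$, and let $g:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. There is $c\in\mathbb R$ such that, for all $r\ge0$,*
$$
P\big(|g-c|>2w\sqrt d+r\big)\le e^{J-r^2/(2\sigma^2)}.
$$

*Proof.* Let $\Gamma\propto\exp\{-k(F+\lambda\|\cdot\|^2/2)\}$ on $\Theta$. Then $dP=\psi\,d\Gamma/Z$, where $\psi=1$ on $G$, $0<\psi\le\rho$ off $G$, and $Z=\int\psi\,d\Gamma\ge\Gamma(G)$.

The $j$th marginal density $p_j$ of $\Gamma$ is log-concave. It is therefore nondecreasing up to a mode $z_j$ and nonincreasing afterwards. In the interval $[z_j+iw,z_j+(i+1)w]$, $i\ge0$, the seams of coordinate $j$ occupy length $2\rho w$. By monotonicity, their mass is at least $2\rho$ times the mass of the next interval. Summing over $i$, and doing the same to the left of $z_j$, gives
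$$
Z\ge2\rho\,\Gamma(|\theta_j-z_j|>w)\qquad\text{for every }j. \tag{5}
$$

*Case $d\ge2$.* Let $B=\prod_j[z_j-w,z_j+w]$. By (5) and a union bound, $Z\ge(2\rho/d)\Gamma(B^c)$.

If $\Gamma(B^c)\ge1/2$, then $P\le(d/\rho)\Gamma$. Let $c$ be a $\Gamma$-median of $g$. Applying (4) to $\{g\le c\}$ and $\{g\ge c\}$ gives $\Gamma(|g-c|>r)\le e^{-r^2/(2\sigma^2)}$, and the claim follows.

If $\Gamma(B^c)<1/2$, let $c=g(z)$, so that $|g-c|\le w\sqrt d+\operatorname{dist}(\cdot,B)$. By (4),
$$
P(\operatorname{dist}(\cdot,B)>r)\le\frac{\Gamma(B^c)}{Z}e^{-r^2/(2\sigma^2)}\le\frac d{2\rho}e^{-r^2/(2\sigma^2)}.
$$

*Case $d=1$.* Write $p=p_1$ and $z=z_1$. The function $\psi$ is at most $\mathbf 1_G+\rho$, whose integral over any interval of length $w$ is $3\rho w$. Comparing each such interval with the preceding one gives $\int_{z+a+w}^\infty\psi p\le3\rho\int_{z+a}^\infty p$ for $a\ge0$. Strong log-concavity gives
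$$
p(x+r)\le p(x)e^{-r^2/(2\sigma^2)}\qquad\text{for }x>z. \tag{6}
$$
Take $a=w+r$, argue symmetrically on the left, and use (5):
$$
P(|\theta-z|>2w+r)\le\frac{3\rho\,\Gamma(|\theta-z|>w)}{Z}e^{-r^2/(2\sigma^2)}\le\frac32e^{-r^2/(2\sigma^2)}.
$$
The claim holds with $c=g(z)$. $\square$

*Proof of Theorem 1.* Let $F_n$ and $F_n'$ come from neighboring datasets. The function $g=n(F_n'-F_n)/L$ is 1-Lipschitz, and we extend it to a 1-Lipschitz function on $\mathbb R^d$. For $t\in[0,1]$, let $\mathbb E_t$ denote expectation under the terraced law of the convex function $(1-t)F_n+tF_n'$.

Fix a test $\phi$ and set $p(t)=\mathbb E_t\phi$. These laws are mutually absolutely continuous, so we may assume $0<p(t)<1$. Their Gaussian tails justify differentiation under the integral, which gives
$$
p'(t)=-\frac{kL}n\operatorname{Cov}_t(\phi,g).
$$

Fix $t$. Let $q=\min\{p(t),1-p(t)\}$ and $z=\Phi^{-1}(1-q)\ge0$. The variable $\chi=|\phi-p(t)|$ lies in $[0,1]$ and has mean at most $2q$. Put $A=2w\sqrt d+\sigma\sqrt{2J}$. By Lemma 8, the variable $X=(|g-c|-A)_+/\sigma$ satisfies $\Pr(X>x)\le e^{-x^2/2}$. Hence
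$$
|\operatorname{Cov}_t(\phi,g)|\le\mathbb E_t[\chi(A+\sigma X)]\le2qA+\sigma\int_0^\infty\min\{2q,e^{-x^2/2}\}\,dx\le2qA+\sigma\big(2qz+\sqrt{2\pi}\,q\big).
$$
The Gaussian tail bounds $qz\le\varphi(z)$ and $q\le\sqrt{\pi/2}\,\varphi(z)$, together with $J\ge1$, show that this is at most
$$
\varphi(z)\big[\sqrt{2\pi}A+(2+\pi)\sigma\big]\le9\varphi(z)\big(w\sqrt d+\sigma\sqrt J\big).
$$
By (2), $|\frac d{dt}\Phi^{-1}(p(t))|\le\epsilon$. Integrating over $[0,1]$ proves $\epsilon$-GDP. $\square$

*Proof of Lemma 2.* Write $\Delta=F_n-F_n(\hat\theta_n)$ and $q=\exp\{-k[\Delta+R-R(\hat\theta_n)]\}$, so that $P_D\propto q$. Since $\hat\theta_n$ is clear, the ball of radius $\rho w$ around it lies in one terrace. On that ball, $q=e^{-k\Delta}$.

Now let $v=\|\theta-\hat\theta_n\|>\rho w$ and $b=\|\hat\theta_n\|+w\sqrt d$. Convexity gives $\Delta(\theta)\ge\mu\rho wv/2$. Since $R\ge\lambda\|\cdot\|^2/2$ everywhere,
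$$
R(\hat\theta_n)-R(\theta)-\frac1k\log\frac1\rho\le\frac\lambda2(b^2-\|\theta\|^2)\le\lambda b\,(w\sqrt d+v)\le\frac{2\sqrt d\,\lambda bv}\rho\le\frac{\Delta(\theta)}2,
$$
where the last step uses (3). Thus $q\le\rho^{-1}e^{-k\Delta/2}$ on all of $\Theta$.

Let $Z_0=\int_\Theta e^{-k\Delta}$, which is finite because $\Delta$ grows at least linearly. Convexity gives $\Delta(\hat\theta_n+(\theta-\hat\theta_n)/4)\le\Delta(\theta)/4$. A change of variables then yields $\int_\Theta e^{-k\Delta/4}\le4^dZ_0$.

Outside the ball of radius $\delta\le\rho w$, we have $\Delta\ge\mu\delta^2/2$. Both $q$ and $e^{-k\Delta}$ therefore integrate to at most $\tau(\delta)Z_0$ there. Inside the ball they coincide, and so both integrate to at least $(1-\tau(\delta))Z_0$. If $\tau(\delta)<1$, it follows that $P_D$ and $P_D^0$ each put mass at most $\tau(\delta)$ outside the ball and have the same conditional law inside it. This proves both claims. $\square$

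*Proof of Theorem 3.* We omit the index $n$ on the tuning parameters. In both cases, $\rho\to0$.

In case (i), substitution gives $\sigma=w\le\rho$, $k\eta w\le\rho$ and $k\rho^2w^2=k^{1/3}\ge\rho^{-2}$. In case (ii), it gives $k\eta w\le(L/\epsilon)\rho^4$, $k\eta\sigma\le(L/\epsilon)\rho^{1/2}$ and $k\rho^2w^2\ge\rho^{-2}$. In both cases the left side of (2) tends to zero, which proves privacy for large $n$.

Next, $\hat\theta_n$ is clear with probability tending to one. In case (i), the failure probability is at most $4d\rho$. In case (ii), failure means that $\operatorname{dist}(\sqrt n\,\hat\theta_{n,j},\mathbb Z)\le2\rho$ for some $j$. Every subsequence has a further subsequence along which the fractional part of $\sqrt n\,\theta_{0,j}$ converges, say to $a$. By (A3), this distance then converges in law to $\operatorname{dist}(a+X_j,\mathbb Z)$, where $X_j$ is a nondegenerate normal variable. The limit is almost surely positive, so the failure probability vanishes.

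Fix a dataset sequence satisfying (A2). Since $\rho w\to0$, the Hessian converges to $H$ uniformly on the ball of radius $\rho w$ around $\hat\theta_n$. Also $\nabla F_n(\hat\theta_n)=0$ for large $n$, and $\lambda/(\rho^2w)=\rho\to0$. For large $n$, Lemma 2 therefore applies with $\mu=\lambda_{\min}(H)/2$ whenever $\hat\theta_n$ is clear. Its error bound satisfies
$$
\tau(\rho w)\le4^d\rho^{-1}e^{-\mu/(8\rho^2)}\to0.
$$

Conditionally on the draw lying in this ball, $Z_n=\sqrt k(\theta_n^{DP}-\hat\theta_n)$ has density proportional to
$$
\exp\{-\tfrac12z^\top(H+o(1))z\}\,\mathbf 1\{\|z\|\le\sqrt k\rho w\}.
$$
The $o(1)$ term is uniform, and $\sqrt k\rho w\ge1/\rho\to\infty$. Dominated convergence and Scheffé's theorem give convergence to $N_d(0,H^{-1})$ in total variation.

Thus the total variation distance between $N_d(0,H^{-1})$ and the law of $Z_n$ given the data and the seed tends to zero in probability. The limit law does not depend on the data, so the marginal and joint limits both follow. $\square$

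*Proof of Corollary 4.* We use the subsequence argument of Chen et al. (2026). Put $t_n=\sqrt{n/k_n}$, and pass to a subsequence along which $(1,t_n)/\sqrt{1+t_n^2}\to(a,b)$. By Theorem 3, $\sqrt n(\theta_n^{DP}-\theta_0)/\sqrt{1+t_n^2}$ converges to a centered normal law with covariance $a^2\Sigma_1+b^2H^{-1}\succ0$. The matrix $\hat V_n/(1+t_n^2)$ converges in probability to the same covariance. The quadratic form at $\theta_0$ therefore converges to $\chi_d^2$ along each such subsequence, and hence along the full sequence. $\square$

## Appendix B. Proofs for Section 4

### B.1 Three Inequalities for a Fixed Seed

Fix the seed. Then $k$, the finite measure $\nu$ on $[-1,1]$, and the map $T$ are deterministic. For $\beta\in\{1,2\}$, define
$$
f_t(\theta)=\tfrac12(\theta-t)^2,\qquad f_{t,\beta}(\theta)=f_t(\theta)+\frac{|\theta-t|^{\beta+1}}{\beta(\beta+1)}.
$$
For $|t|\le1$, the functions $f_t$ and $f_{t,1}$ are the losses of the records $(1,t)$ and $(\sqrt2,\sqrt2t)$. The function $f_{t,2}$ is the additional loss of the enlarged model.

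Let $P_t\propto e^{-kf_t}\nu$ and $P_{t,\beta}\propto e^{-kf_{t,\beta}}\nu$, and let $m(t)$ be the mean of $P_t$. We measure the displacement of the draw and the error of $T$ by
$$
U(\delta)=\int_{-1}^1P_t(|\theta-t|>\delta)\,dt,
$$
$$
Q_\beta(\delta)=\int_{-1}^1\Big[P_t(|T-t|>\delta)+(\beta+1)P_{t,\beta}(|T-t|>\delta)\Big]dt.
$$

**Lemma 9 (Accuracy Requires Large $k$).** *For $0<\delta\le1/3$, we have $Q_\beta(\delta)\ge\frac14e^{-18k\delta^2}$ and $Q_1(\delta)\ge\frac34e^{-36k\delta^2}$.*

*Proof.* For $t\in[-1,1-3\delta]$, put $t'=t+3\delta$. The symmetrized Kullback–Leibler divergence between $P_t$ and $P_{t'}$ is $K(t)=3k\delta\,(m(t')-m(t))$. Since $|m|\le1$, the integral telescopes to give $\int_{-1}^{1-3\delta}K\le18k\delta^2$.

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$ (Tsybakov, 2009, Lemma 2.6). It gives
$$
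P_t(|T-t|>\delta)+P_{t'}(|T-t'|>\delta)\ge\tfrac12e^{-K(t)}.
$$
Integrate over $[-1,1-3\delta]$, which has length at least one, and apply Jensen's inequality. We obtain $\int_{-1}^1P_t(|T-t|>\delta)\,dt\ge\frac14e^{-18k\delta^2}$. The law $P_{t,1}$ is $P_t$ with $2k$ in place of $k$, which gives the second claim. $\square$

**Lemma 10 (Post-Processing Cannot Remove Displacement).** *For $\delta>0$ and $\beta\in\{1,2\}$, we have $Q_\beta(\delta)\ge U(4\delta^{1/\beta})$.*

*Proof.* Fix an output $\theta\in[-1,1]$. For $t\in[-1,1]$, define $v=v(t)$ by $f_{v,\beta}'(\theta)=f_t'(\theta)$, that is,
$$
t=v-\operatorname{sgn}(\theta-v)\,|\theta-v|^\beta/\beta.
$$
The right side is an increasing bijection of $\mathbb R$ as a function of $v$. The solution lies between $t$ and $\theta$, so $v\in[-1,1]$. Moreover, $dt/dv=1+|\theta-v|^{\beta-1}\le\beta+1$.

The difference $f_{v,\beta}-f_t$ is convex and has zero derivative at $\theta$, so it is minimized at $\theta$. The densities of $P_{v,\beta}$ and $P_t$ with respect to $\nu$ therefore satisfy
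$$
p_{v,\beta}(\theta)=\left(\int e^{-k[f_{v,\beta}(x)-f_{v,\beta}(\theta)]}\nu(dx)\right)^{-1}\ge\left(\int e^{-k[f_t(x)-f_t(\theta)]}\nu(dx)\right)^{-1}=p_t(\theta).
$$

Since $|\theta-v|\le2$, we have $|\theta-t|\le2|\theta-v|$. If $|\theta-t|>4\delta^{1/\beta}$, it follows that $|t-v|>2^\beta\delta/\beta=2\delta$. In that case $T(\theta)$ cannot be within $\delta$ of both $t$ and $v$. Hence
$$
p_t(\theta)\mathbf 1\{|\theta-t|>4\delta^{1/\beta}\}\le p_t(\theta)\mathbf 1\{|T(\theta)-t|>\delta\}+p_{v,\beta}(\theta)\mathbf 1\{|T(\theta)-v|>\delta\}.
$$
Integrate over $t$, change variables to $v$ in the last term, and then integrate against $\nu(d\theta)$. $\square$

Only the next lemma uses privacy. Put
$$
N=n\sqrt{e^{\epsilon^2}-1},\qquad\Lambda=\min\{1,k/N^2\}.
$$
We have $N\ge\epsilon n$, and $N\asymp\epsilon n$ when $\epsilon$ is bounded.

**Lemma 11 (Privacy Forces Displacement).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that the draw is $\epsilon$-GDP in scalar least squares, $n\ge2$, $N\ge1$ and $k\ge C_0N^{4/3}$. Then*
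$$
U(c_0\Lambda)\ge\min\{3/4,\ c_0kN^{-3/2}\},\qquad\int_0^\infty U(\delta)\,d\delta\ge c_0\Lambda.
$$
*If $\nu$ is log-concave, then $U(c_0\Lambda)\ge3/4$.*

*Proof.* Put $\ell=N/k$, $\kappa=k^{-1/2}$, $W=4(\ell+\kappa)$ and $r=\Lambda/64$. For $C_0\ge1$, the hypotheses give
$$
\ell\le1/C_0,\qquad\kappa\le\Lambda/\sqrt{C_0},\qquad\Lambda/\ell=\min\{k/N,\ k^2/N^3\}. \tag{7}
$$
Choose $C_0$ so large that $W\le1/24$ and $\kappa<r/4$, and that $W\le r/2$ whenever $k\ge C_0N^{3/2}$.

For $t\in\mathbb R$, define
$$
M(t)=-\frac1k\log\int e^{-kf_t}\,d\nu,\qquad b(t)=M'(t)=t-m(t).
$$
The last identity is Tweedie's formula. Since $m'(t)=k\operatorname{Var}_{P_t}(\theta)\ge0$, we have $b'\le1$. Let $a_0$ be the mean of the normalized measure $\nu$, and set
$$
E=\{t\in[-7/8,7/8]:\ |b(t)|\ge r\}.
$$
We will bound the Lebesgue measure $|E|$ from below and then show that $U(r/2)\ge|E|/2$.

*Step 1: A variance bound on diluted datasets.* Let $g(\theta)=(2-\theta)^2/2$. For $h\in[0,1)$, let $\nu_h$ be the probability measure proportional to $e^{-khg}\nu$, and let $a_h$ be its mean.

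The measure $\nu_h$ is the law of the draw on the following dataset. Take $\lfloor nh\rfloor$ copies of $(1,2)$, one record $(\sqrt\gamma,2\sqrt\gamma)$ with $\gamma=nh-\lfloor nh\rfloor$, and null records $(0,0)$ in the remaining positions. Since $n\ge2$, one record can be switched between $(1,2)$ and $(0,0)$. Let $\nu'$ be the resulting law. Then $\xi=\log(d\nu'/d\nu_h)$ equals $\pm(k/n)g$ plus a constant.

An $\epsilon$-GDP pair of laws is a post-processing of the pair $N(0,1),N(\epsilon,1)$ (Blackwell's theorem; see Dong et al., 2022). Its $\chi^2$-divergence is thus at most $e^{\epsilon^2}-1$. Using $\xi^2\le e^\xi+e^{-\xi}-2$, we get
$$
(k/n)^2\operatorname{Var}_{\nu_h}(g)\le\mathbb E_{\nu_h}\xi^2\le\chi^2(\nu_h\|\nu')\le e^{\epsilon^2}-1.
$$
Since $|g(\theta)-g(\theta')|\ge|\theta-\theta'|$ on $[-1,1]$, it follows that
$$
\operatorname{Var}_{\nu_h}(\theta)\le\operatorname{Var}_{\nu_h}(g)\le\ell^2,\qquad\Big|\frac{da_h}{dh}\Big|=k\,|\operatorname{Cov}_{\nu_h}(\theta,g)|\le\frac{N^2}k. \tag{8}
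$$

*Step 2: Local averages of $b$.* We claim that for every $\zeta$ with $a_0<\zeta\le1-3W/2$, there is $t_0$ such that
$$
|t_0-\zeta|\le W/2,\qquad\frac1W\int_{t_0}^{t_0+W}b(t)\,dt\ge\frac{(\zeta-a_0)\Lambda}4. \tag{9}
$$

Consider the joint law of $(\theta,Y)$ proportional to
$$
\exp\Big\{-k\Big[f_y(\theta)+\frac h{1-h}\,g(y)\Big]\Big\}\,\nu(d\theta)\,dy.
$$
Completing the square shows that $\theta\sim\nu_h$ and that $Y\mid\theta$ is normal with mean $(1-h)\theta+2h$ and variance $(1-h)/k$. Integrating out $\theta$ instead shows that $Y$ has density proportional to $\exp\{-k[M+\frac h{1-h}g]\}$.

The mean $\mathbb EY=(1-h)a_h+2h$ is continuous in $h$. It equals $a_0$ at $h=0$ and is at least $1$ at $h=2/3$. Choose $h$ with $\mathbb EY=\zeta$. By (8),
$$
\zeta-a_0=(1-h)(a_h-a_0)+h(2-a_0)\le h(N^2/k+3)\le4h/\Lambda.
$$

Also by (8), $\operatorname{Var}(Y)\le\ell^2+\kappa^2\le W^2/16$. Chebyshev's inequality shows that $[\zeta-W/2,\zeta+W/2]$ has probability at least $3/4$, so its translate by $W$ has probability at most $1/4$. Hence for some $t_0$ in this interval, the density of $Y$ at $t_0$ is at least its density at $t_0+W$. Since $g'\le-1$ on $(-\infty,1]$,
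$$
M(t_0+W)-M(t_0)\ge\frac h{1-h}\,[g(t_0)-g(t_0+W)]\ge hW.
$$
This proves (9).

*Step 3: Two cases in which $|E|\ge3/2$.* Let $t\in[a_0+1/8,7/8]$.

If $k\ge C_0N^{3/2}$, apply (9) with $\zeta=t+W/2$. Some point of $[t,t+2W]$ then has $b\ge2r$. Since $b'\le1$, we get $b(t)\ge2r-2W\ge r$.

If $\nu$ is log-concave, then $M$ is convex and $b$ is nondecreasing. Applying (9) with $\zeta=t-3W/2\ge a_0+1/16$ again gives $b(t)\ge r$.

The model is invariant under changing the signs of $\theta$ and of the responses. In both cases, therefore, $b\le-r$ on $[-7/8,a_0-1/8]$. It follows that $|E|\ge3/2$.

*Step 4: The general case.* By the same symmetry, assume $a_0\le0$. The interval $[1/4,3/4]$ contains at least $1/(12W)$ nonoverlapping intervals of length $3W$. Let $I$ be one of them, and apply (9) at its center. Then $[t_0-W,t_0+W]\subseteq I$ and $\int_{t_0}^{t_0+W}b\ge2rW$. Summing over these intervals gives
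$$
\int_0^\infty U=\int_{-1}^1\mathbb E_{P_t}|\theta-t|\,dt\ge\int_{-1}^1|b|\ge r/6.
$$

Let $A>0$ be the maximum of $b-r$ on $[t_0,t_0+W]$, attained at $t_1$. Since $\int_{t_0}^{t_0+W}(b-r)\ge rW$, we have $|E\cap I|\ge rW/A$. Since $b'\le1$, we have $b\ge r$ on $[t_1-A,t_1]$, so also $|E\cap I|\ge\min\{A,W\}$. Whatever the value of $A$, these two bounds imply $|E\cap I|\ge\min\{W,\sqrt{rW}\}$.

By (7), $r/W\ge\min\{1,k^2/N^3\}/512$. Summing over the intervals, we obtain
$$
|E|\ge\tfrac1{12}\min\{1,\sqrt{r/W}\}\ge\tfrac1{300}\min\{1,kN^{-3/2}\}.
$$
When $k<C_0N^{3/2}$, this is at least $kN^{-3/2}/(300C_0)$.

*Step 5: From means to probabilities.* Suppose $b(t)\ge r$, and let $z$ be any median of $P_{t-\kappa}$. The likelihood ratio $dP_t/dP_{t-\kappa}$ is proportional to $e^{\theta/\kappa}$, so
$$
z-m(t)=\frac{\mathbb E_{P_{t-\kappa}}[(z-\theta)e^{(\theta-z)/\kappa}]}{\mathbb E_{P_{t-\kappa}}[e^{(\theta-z)/\kappa}]}\le\frac{\kappa/e}{1/2}\le\kappa.
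$$
Every median of $P_{t-\kappa}$ therefore lies strictly below $(t-\kappa)-r/2$. Likewise, if $b(t)\le-r$, every median of $P_{t+\kappa}$ lies strictly above $(t+\kappa)+r/2$.

The sets $(E\cap\{b>0\})-\kappa$ and $(E\cap\{b<0\})+\kappa$ are thus disjoint subsets of $[-1,1]$. On both, the integrand of $U(r/2)$ is at least $1/2$. Hence $U(r/2)\ge|E|/2$. Steps 3 and 4 now give the lemma for a sufficiently small $c_0$. $\square$

Combining Lemmas 10 and 11, we see that if $k\ge C_0N^{4/3}$ and $4\delta^{1/\beta}\le c_0\Lambda$, then
$$
Q_\beta(\delta)\ge\min\{3/4,\ c_0kN^{-3/2}\},\qquad\text{and }\ Q_\beta(\delta)\ge3/4\ \text{ if }\nu\text{ is log-concave}. \tag{10}
$$

### B.2 Rates of Convergence

*Proof of Theorem 5.* Take $\beta=1$ in parts (i) and (ii), and $\beta=2$ in part (iii). Let $Q_{\beta,n}$ be the function $Q_\beta$ of the $n$th procedure. We first show that
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E_\omega Q_{\beta,n}(K/r_n)=0. \tag{11}
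$$
In part (iii), tightness holds for each $t\in(-1,1)$. The reverse Fatou lemma and dominated convergence then give (11).

In parts (i) and (ii), the empirical loss is $f_t$ or $f_{t,1}$ up to a constant, where $t=\theta_0+\bar\xi_n$. When $|t|\le1$, we have $\hat\theta_n=t$. Integrating over $\theta_0\in(-1,1)$ gives each $t\in(-1,1)$ the weight $\Pr(|t-\bar\xi_n|<1)$. This weight is at least $1/2$ because $\bar\xi_n$ is symmetric and $|\bar\xi_n|\le1/4$. Therefore
$$
\mathbb E_\omega Q_{1,n}(K/r_n)\le4\sum_{x_0}\int_{-1}^1\Pr\nolimits_{\theta_0,x_0}\big(r_n|T_n-\hat\theta_n|>K\big)\,d\theta_0,
$$
and (11) follows in the same way.

Suppose now that the conclusion fails. Along a subsequence, $r_nN^{-3/4}$ is bounded away from zero in part (i), $r_nN^{-2/3}\to\infty$ in part (ii), and $r_nN^{-4/5}\to\infty$ in part (iii). In all three cases,
$$
r_nN^{-2/3}\to\infty,\qquad r_n^{2\beta+1}N^{-2\beta}\to\infty. \tag{12}
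$$

By (11), there is $K_0$ with $\mathbb E_\omega Q_{\beta,n}(K_0/r_n)\le1/16$ for large $n$. Lemma 9 then gives $\mathbb E_\omega\exp(-18kK_0^2/r_n^2)\le1/4$. By Markov's inequality, with probability at least $1/2$ the seed satisfies
$$
k\ge c_1r_n^2,\qquad c_1=\frac{\log2}{18K_0^2}.
$$
By (12), uniformly over such seeds, $kN^{-4/3}\to\infty$ and $r_n\Lambda^\beta\to\infty$. For each fixed $K$ and all large $n$ in the subsequence, (10) thus applies to these seeds with $\delta=K/r_n$.

In parts (i) and (iii), $kN^{-3/2}\ge c_1r_n^2N^{-3/2}$ is bounded away from zero. In part (ii), the log-concave bound applies. In each case, $\limsup_n\mathbb E_\omega Q_{\beta,n}(K/r_n)$ exceeds a positive constant that does not depend on $K$. This contradicts (11). $\square$

*Proof of Corollary 6.* The condition $\epsilon_nn^{1/3}\to\infty$ is equivalent to $\sqrt n=o((\epsilon_nn)^{3/4})$. If it holds, apply Theorem 3(i) with $r_n/\sqrt n\to\infty$. Conversely, $\sqrt n$-consistency gives $\sqrt n(T_n-\hat\theta_n)=O_p(1)$, so Theorem 5(i) implies the condition. $\square$

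### B.3 Minimax Error

*Proof of Theorem 7.* Write $A=\log(1/\alpha)>1$. Here $\eta=16/(\epsilon n)\asymp1/N$, with universal constants.

*Lower bound for quantiles.* Let $c$ be a small universal constant, and set
$$
\delta=c\min\{N^{-3/4}\sqrt{A/\alpha},\ N^{-2/3}A^{1/3},\ 1\}.
$$
The datasets behind $Q_1$ belong to $\mathcal D_n$, so $\mathbb E_\omega Q_1(\delta)$ is at most six times the worst-case failure probability. It suffices to show that $Q_1(\delta)>6\alpha$ for every seed.

If $k\le A/(720\delta^2)$, Lemma 9 gives $Q_1(\delta)\ge\frac34\alpha^{1/20}$. This exceeds $6\alpha$ because $\alpha\le1/10$. Otherwise, the definition of $\delta$ gives
$$
k\ge\frac{N^{4/3}}{720c^2},\qquad\Lambda\ge\delta\min\Big\{\frac1c,\frac1{720c^3}\Big\},\qquad kN^{-3/2}\ge\frac\alpha{720c^2}.
$$
For small $c$, (10) applies and yields $Q_1(\delta)\ge\min\{3/4,\ c_0\alpha/(720c^2)\}>6\alpha$.

*Lower bound for the mean.* The quantity $\mathbb E_\omega\int_0^\infty Q_1(\delta)\,d\delta$ is at most six times the worst-case mean error. If $k<C_0N^{4/3}$, integrating Lemma 9 over $\delta\le N^{-2/3}/3$ gives $\int Q_1\gtrsim N^{-2/3}$. Otherwise, Lemmas 10 and 11 give $\int Q_1\ge c_0\Lambda/4\ge c_0N^{-2/3}/4$.

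*Upper bounds from the ridge mechanism.* Take $\lambda=k\eta^2$, and let $\theta^\#$ be the mode of the draw. On $\mathcal D_n$ the loss is 1-strongly convex. Adding the first-order optimality conditions for $\theta^\#$ and $\hat\theta_n$ gives $(\theta^\#-\hat\theta_n)^2\le\lambda\theta^\#(\hat\theta_n-\theta^\#)$, so $|\theta^\#-\hat\theta_n|\le\lambda$. Inequality (6), applied on both sides of the mode with $\sigma^2=1/k$, gives
$$
\Pr(|\theta_n^{DP}-\theta^\#|>x)\le e^{-kx^2/2}.
$$
With $k=(A/\eta^4)^{1/3}$, the error is at most $(1+\sqrt2)(A\eta^2)^{1/3}$ with probability at least $1-\alpha$. With $k=\eta^{-4/3}$, the mean error is $O(\eta^{2/3})$. The constant estimator $T=0$ attains the last term of (1).

*Upper bound from the terraced mechanism.* If $\alpha<\eta^{1/6}$, the first term of (1) is at least a constant multiple of the second. If $\eta$ exceeds a universal constant, then (1) has order one. We may therefore assume that $\alpha\ge\eta^{1/6}$ and that $\eta$ is small. Take a uniform shift and
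$$
\rho=\frac\alpha8,\qquad w=\frac{17\sqrt\eta}\rho,\qquad k=\frac1{18\eta w},\qquad\lambda=\frac1{kw^2}.
$$
Then $\sigma=w$, so (2) holds with equality. We have $w=O(\eta^{1/3})$, so $w\le1$. Since $\rho^2w/\lambda=289/18>16$, condition (3) holds with $\mu=1$. Set
$$
\delta=\sqrt{\frac{8\log(64/\alpha^2)}k}\asymp\eta^{3/4}\sqrt{A/\alpha}.
$$
Then $\delta=O(\eta^{2/3}\sqrt{\log(1/\eta)})$, which is at most $\rho w=17\sqrt\eta$ for small $\eta$.

The minimizer fails to be clear with probability at most $4\rho=\alpha/2$. When it is clear, Lemma 2 bounds the probability of an error above $\delta$ by $\tau(\delta)=\alpha/2$. This attains the first term of (1). $\square$
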